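\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}

\title{Supervisory Control of Incrementally Stabilizable Nonlinear Plants\\ with Gain Polynomial in the Number of Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the best achievable $\mathcal L_2$-gain grows with the number $N$ of candidate models for a nonlinear, partially observed plant with $m$ inputs.
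The models are time-invariant, globally Lipschitz and incrementally detectable, and each has a controller that makes its own closed loop incrementally exponentially stable.
For fixed constants in these hypotheses, we construct a deterministic supervisor with gain $N^{O(\log 2m)}$ against arbitrary disturbances.
It needs no separation between the models and no feedback-information graph, and the bound is independent of the state and output dimensions.
The supervisor alternates candidate controllers with open-loop experiments, and we do not claim that it is computationally efficient.
Its analysis rests on a recovery principle: if no short experiment can refute a fixed fraction of the models, either from rest or from the current state, then a single input returns almost all of them to near rest.
For $m\le N$ we prove a matching lower bound $N^{\Omega(\log 2m)}$ on families with absolute constants.
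If either time-invariance or the incremental form of stability is dropped, a gain of $2^{N-1}$ can be unavoidable with only $\lceil\log_2N\rceil$ inputs.
\end{abstract}

\section{Introduction}
This paper quantifies the cost of not knowing which of $N$ nonlinear plants is being controlled.
In supervisory switching control, every candidate model comes with a controller, and a supervisor uses the measured outputs to decide what to apply~\cite{morse,liberzon}.
A wrong choice can make the state grow geometrically.
A supervisor that discards one candidate at a time may therefore incur a transient exponential in $N$.
To do better, it has to learn about many candidates from the same trajectory.

Sun and Jadbabaie~\cite{source} recently developed such a cross-model evaluation for partially observed linear plants with Gaussian noise and a separation margin between models.
They record which controllers can evaluate which models in a \emph{feedback-information graph}.
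Their supervisor identifies the matching controller in $O(\alpha\,\mathrm{polylog}N)$ steps, where $\alpha$ is the independence number of the graph, and their gain bound is exponential in this number of steps.
They name nonlinear plants as the direction for future work, and point to nonlinear observers and model distinguishability as the difficulties.

For nonlinear plants there is a further obstacle, which is that cross-model evaluation can be impossible.
Consider
\begin{equation}\label{eq:needle}
x_{t+1}=\min\{2|x_t|,\ 8|u_t-x_tv_i|\}+w_t,
\end{equation}
where the vectors $v_1,\dots,v_N$ are well separated.
The feedback $u=xv_i$ resets model $i$ in one step.
Yet whatever input is applied, all models but at most one predict that the state doubles.
Every supervisor then suffers an exponential transient, although it knows the models and observes the state.

We show that a standard hypothesis of nonlinear control removes this obstacle.
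It is enough that each matched closed loop be \emph{incrementally} stable, meaning that two of its trajectories driven by the same exogenous input converge to each other~\cite{lohmiller,angeli}.
For linear systems this is ordinary stability.
The hypothesis concerns each model separately and says nothing about mismatched loops.

Earlier switching methods for nonlinear plants have stability bounds exponential in the number of destabilizing candidates~\cite{li,kim}, or obtain logarithmic dependence on $N$ from state measurements and an excitation condition that separates the models~\cite{muehlebach}.
We know of no earlier gain bound polynomial in $N$ for nonlinear output feedback without such a condition.
Appendix~\ref{app:related} discusses further literature and the origins of our techniques.

\paragraph{Contributions.}
We consider $N$ time-invariant models with $m$ inputs that are Lipschitz, incrementally detectable and incrementally stabilizable, with all constants bounded by $\Lambda$ (Assumption~\ref{as:main}).
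For every sufficiently large fixed $\Lambda$ and all $m\le N$, we prove that the optimal gain on the worst such family is
\[
N^{\Theta(\log 2m)}.
\]
There are three parts to this work.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*),itemsep=2pt]
\item In Section~\ref{sec:criterion}, we prove the recovery principle (Proposition~\ref{prop:recovery}).
Either some experiment of length $O_\Lambda(\log 2m)$ refutes a fraction $\Lambda^{-O(1)}$ of the models whatever its outcome, or one input brings almost all models close to rest.
This replaces the probing directions of the linear theory.
\item In Section~\ref{sec:main}, we build a deterministic supervisor with gain at most $N^{\Lambda^{O(1)}\log 2m}$ (Theorem~\ref{thm:upper}).
The bound holds at every finite time, along one trajectory, for all initial states and disturbances.
The supervisor is not told their size.
\item We prove the lower bound $N^{\Omega(\log 2m)}$ for $m\le N$ (Theorem~\ref{thm:lower}).
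Thus no polynomial of fixed degree works in all input dimensions.
We also show that neither incremental stability nor time-invariance can be dropped (Proposition~\ref{prop:necessary}).
\end{enumerate}

\section{Problem settings}
We are given $N\ge2$ models
\begin{equation}\label{eq:plant}
x_{t+1}=f_i(x_t,u_t)+w_t,\qquad y_t=g_i(x_t)+\eta_t,\qquad t\ge0,
\end{equation}
with inputs $u_t\in\RR^m$ and a common output space.
The state dimension may depend on $i$.
The plant is the model with an unknown index $i_\star$, and $x_0$, $w$ and $\eta$ are arbitrary.
All norms are Euclidean.
We write $\Delta$ for the difference between two trajectories, and signals at negative times are zero.

Model $i$ has a candidate controller $K_i$.
This is a sequence of continuous maps $(y_0,\dots,y_t)\mapsto K_i(y_0,\dots,y_t)\in\RR^m$ that vanish at zero.

\begin{assumption}\label{as:main}
There is $\Lambda\ge2$ such that, with $\theta=1-1/\Lambda$, every model $i$ has the following properties.
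\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Lipschitz dynamics.} We have $f_i(0,0)=0$, $g_i(0)=0$, and
\[
|f_i(x,u)-f_i(x',u')|\le\Lambda(|x-x'|+|u-u'|),\qquad |g_i(x)-g_i(x')|\le\Lambda|x-x'|.
\]
\item \emph{Incremental detectability.} Any two trajectories of the model satisfy
\[
|\Delta x_t|\le\Lambda\theta^t|\Delta x_0|+\Lambda\sum_{s=0}^t\theta^{t-s}\big(|\Delta u_{s-1}|+|\Delta y_s|+|\Delta w_{s-1}|+|\Delta\eta_s|\big).
\]
\item \emph{Incremental stability of the matched loop.} Take two trajectories under the feedback $u_t=K_i(y_0,\dots,y_t)+d_t$ with the same arbitrary sequence $d$.
If the first has disturbances $(w,\eta)$ and the second has none, then
\[
|\Delta x_t|+|\Delta u_t|\le\Lambda\theta^t|\Delta x_0|+\Lambda\sum_{s=0}^t\theta^{t-s}\big(|w_{s-1}|+|\eta_s|\big).
\]
\end{enumerate}
\end{assumption}

Property (A2) is the exponential form of incremental input/output-to-state stability~\cite{sontag}, and it is automatic when $g_i(x)=x$.
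Any finite family of linear plants with internally stabilizing linear controllers satisfies the assumption for some $\Lambda$.
So does any finite family $x_{t+1}=A_ix_t+B_i(u_t+\varphi_i(C_ix_t))+w_t$, $y_t=C_ix_t+\eta_t$, with stabilizable and detectable linear parts and Lipschitz $\varphi_i$ vanishing at zero.
There one adds $-\varphi_i(y_t)$ to a stabilizing linear controller.
Differentiability is not required.

A \emph{supervisor} chooses $u_t$ as a deterministic function of $y_0,\dots,y_t$.
It knows the models, the controllers and $\Lambda$, and it may apply inputs other than those proposed by the controllers.

\begin{definition}
Let $E_t^2=|x_0|^2+\sum_{s=0}^t(|w_{s-1}|^2+|\eta_s|^2)$.
A supervisor has \emph{gain at most $\Gamma$} if, for all $i_\star$, $x_0$, $w$, $\eta$ and $t$,
\[
\sum_{s=0}^t\big(|x_s|^2+|u_{s-1}|^2\big)\le\Gamma^2E_t^2.
\]
\end{definition}

This is a pathwise bound, so it also holds with probability one under Gaussian noise.
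We do not ask the supervisor to identify $i_\star$, since the models may be arbitrarily close or even equal.

\section{Cross-model evaluation for nonlinear plants}\label{sec:criterion}
Our criterion compares the models on open-loop inputs of length $T$.
Fix
\[
\eps=\Lambda^{-36},\qquad\beta=\Lambda^{-25}.
\]
Proposition~\ref{prop:recovery} will specify $T$, a relative amplitude $A$ and a relative tolerance $\delta$.
At a scale $D>0$, the admissible inputs are
\[
\cU_D=\{(u_0,\dots,u_{T-1}):\ |u_t|\le AD\text{ for all }t\}.
\]

\subsection{Part 1: Splitting experiments}
Let $\cS$ be a nonempty set of models, and give each $i\in\cS$ an initial state $\hat x_i$.
Write $\hat y_{i,0},\dots,\hat y_{i,T}$ for the outputs of model $i$ from $\hat x_i$ under $u\in\cU_D$ without disturbances.
When all $\hat x_i$ are zero, we say that these predictions are made \emph{from rest}.

\begin{definition}
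A subset of $\cS$ \emph{agrees on $u$} if $|\hat y_{i,t}-\hat y_{j,t}|\le\delta D$ for all its members $i,j$ and all $0\le t\le T$.
The input $u$ \emph{splits} $\cS$ if every subset that agrees on $u$ has fewer than $(1-\eps)|\cS|$ members.
\end{definition}

To \emph{run the experiment} $u$ is to apply it to the plant and then delete every model whose prediction missed one of the $T+1$ measured outputs by more than $\delta D/2$.
The survivors agree on $u$.
A splitting experiment therefore deletes more than a fraction $\eps$ of the models, whatever its outcome.

\subsection{Part 2: Recovery when nothing splits}
Suppose now that no input splits $\cS$.
Then every input has a majority prediction, and together these predictions define a \emph{consensus plant}.
We would like to stabilize it.
However, the dissenting minority changes with the input, so the consensus plant need not be any of the models.
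In~\eqref{eq:needle} it is the uncontrollable plant $x_{t+1}=2|x_t|$, and each model dissents exactly where its controller acts.

Incremental stability prevents this as follows.
Take two initial states of model $i$ and any input $u$ for the first.
By (A3), there is a corrected input $\Psi_i(u)$ for the second that makes the two trajectories merge.
The correction at each time depends only on earlier inputs, so $\Psi_i$ preserves volume.
If $u$ has a slowly varying density, then $\Psi_i(u)$ has a comparable density for every $i$.
Under any one distribution of inputs, a typical model rarely dissents.
Hence a typical model rarely dissents even along its own corrected input.

A suitable density is a Gibbs law that favors inputs with a small terminal response.
We prove by a single backward induction that this law varies slowly and that its free energy hardly depends on the initial state.
From rest the free energy is small, because small inputs give small responses.
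It is therefore small from the current state too.

\subsection{Guarantee for the criterion}
\begin{proposition}[Recovery principle]\label{prop:recovery}
There are an integer $T$ and numbers $A\ge1$ and $\delta\in(0,\beta]$, depending only on $\Lambda$ and $m$, with
\[
36\Lambda\log\Lambda\le T=O\big(\Lambda^2\log^2\Lambda+\Lambda\log m\big),\qquad A/\delta\le\Lambda^{O(T)},
\]
for which the following holds under Assumption~\ref{as:main}.
Let $D>0$ and let $|\hat x_i|\le D$ for all $i\in\cS$.
Suppose that, for every $u\in\cU_D$,
\begin{itemize}[itemsep=0pt]
\item some set of at least $(1-2\eps)|\cS|$ models agrees on $u$ from rest, and
\item some set of at least $(1-2\eps)|\cS|$ models agrees on $u$ from the states $\hat x_i$.
\end{itemize}
Then there is $u\in\cU_D$ for which the predictions from $\hat x_i$ of at least $(1-2\eps)|\cS|$ models satisfy
\begin{equation}\label{eq:recovered}
\sum_{t=1}^T\theta^{T-t}\big(|u_{t-1}|+|\hat y_{i,t}|\big)\le\beta D.
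\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:recovery}.
None of the parameters depends on the number of models, and $\eps$ does not depend on $m$.

\section{Main algorithm and performance guarantees}\label{sec:main}
The supervisor keeps a guess $\omega$ for the size of the disturbances.
Model $i$ \emph{explains the data up to time $t$ within budget $\omega$} if it reproduces the measured outputs from the applied inputs for some $(x_0,w,\eta)$ with $E_t\le\omega$.
The supervisor also tracks the recent size and the total size of the signals,
\[
q_t=\omega+\sum_{s=0}^t\theta^{t-s}\big(|u_{s-1}|+|y_s|\big),\qquad
O_t^2=\sum_{s=0}^t\big(|u_{s-1}|^2+|y_s|^2\big).
\]

Each \emph{phase} (Algorithm~\ref{alg:phase}) starts by choosing a scale $D$ so large that the plant is effectively at rest.
If some input splits the models from rest, the supervisor runs it.
Otherwise the first hypothesis of Proposition~\ref{prop:recovery} holds, and by time-invariance it keeps holding throughout the phase.
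The supervisor can then try the candidate controllers one after another.
After each failure it either splits the models or undoes the growth caused by the failed trial.
So growth compounds only from one phase to the next, and each budget requires only $O(\eps^{-1}\log N)$ phases.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\KwIn{Budget $\omega$ and a nonempty set $\cS$ of models.}
Set $n=|\cS|$, $S=q_t$, $D=2\Lambda^{T+7}S/\delta$ and $b=\Lambda^{-23}D$.\;
Throughout the phase, on receiving an output, delete the models that no longer explain the data within budget $\omega$. End the phase as soon as $|\cS|\le(1-\eps)n$.\;
If some $u\in\cU_D$ splits $\cS$ from rest, run that experiment with all $\hat x_i=0$.\;
\While{the phase has not ended}{
\emph{Trial.} Pick $j\in\cS$ and let $t_0$ be the current time. At each $t\ge t_0$ compute $v_t=K_j(y_{t_0},\dots,y_t)$. Apply $u_t=v_t$ as long as $\sum_{s=t_0}^t(|v_s|+|y_s|)^2\le(\Lambda^9b)^2$. When this fails, delete $j$ without applying $v_t$.\;
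\emph{Recovery.} For each $i\in\cS$, let $\hat x_i$ be the current state in some explanation by model $i$. If some $u\in\cU_D$ splits $\cS$ from these states, run that experiment. Otherwise run the experiment given by Proposition~\ref{prop:recovery}.\;
}
\caption{One phase}\label{alg:phase}
\end{algorithm2e}

\begin{algorithm2e}[t]
\DontPrintSemicolon
Apply zero input until the first nonzero output, and set $\omega=O_t$.\;
\For{epoch $=1,2,\dots$}{
Let $\cS$ be the set of all models that explain the data within budget $\omega$.\;
Run phases of Algorithm~\ref{alg:phase} until $\cS$ is empty.\;
Replace $\omega$ by $\max\{2\omega,O_t\}$.\;
}
\caption{Supervisor}\label{alg:main}
\end{algorithm2e}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption~\ref{as:main}, Algorithm~\ref{alg:main} has gain at most
\[
N^{\,C\Lambda^{39}\log 2m}.
\]
If $\sup_tE_t<\infty$ and the output is not identically zero, then after finitely many steps it applies one candidate controller forever.
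\end{theorem}

\begin{proof}[Proof outline]
While $E_t\le\omega$, the true model is never deleted.
By Proposition~\ref{prop:recovery}, every trial in a phase starts with $q_t\le b$.
A phase therefore multiplies $q_t$ by at most $\Lambda^{O(T)}$, however many trials fail in it.
An epoch has at most $1+\eps^{-1}\log N$ phases, so its signals have total size at most $\Gamma_0\omega$ with $\log\Gamma_0=O(\eps^{-1}T\log\Lambda\log N)$.
The budget increases only after the disturbances have exceeded it, which gives a gain of order $\Gamma_0^2$.
Appendix~\ref{app:upper} contains the full proof.
\end{proof}

We have not optimized the power of $\Lambda$.
The dependence of the exponent on $m$, on the other hand, cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $\Lambda_0$ and $c>0$ with the following property.
For all $N\ge2$ and $1\le m\le N$, some family of $N$ models with $m$ inputs and $g_i(x)=x$ satisfies Assumption~\ref{as:main} with $\Lambda=\Lambda_0$, and no supervisor for it has gain less than $N^{c\log 2m}$.
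\end{theorem}

In the construction, the state doubles unless the input is large in one unknown coordinate.
An input strong enough to test many coordinates at once triggers a jump of the state, which hides the result of the test.
About one unknown bit per jump suffices to keep the dynamics Lipschitz without revealing that coordinate.
Each bit then costs the supervisor a factor $m^{\Omega(1)}$.

\begin{proposition}\label{prop:necessary}
Let $m=\lceil\log_2N\rceil$.
In each of the following classes there is a family of $N$ models with $m$ inputs, scalar state, $g_i(x)=x$ and absolute $\Lambda$ for which no supervisor has gain less than $2^{N-1}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Time-invariant models satisfying (A1) and (A2) whose matched loops are exponentially input-to-state stable with respect to $(d,w,\eta)$.
\item Time-varying models satisfying (A1)--(A3) uniformly in the starting time.
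\end{enumerate}
\end{proposition}

For this value of $m$ and fixed $\Lambda$, Theorem~\ref{thm:upper} gives $N^{O(\log\log N)}$.
Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Conclusion}
For time-invariant Lipschitz plants that are incrementally detectable and stabilizable, cross-model evaluation requires no assumption relating the models to one another.
When the models cannot be told apart, their agreement can be used to undo the effect of a wrong controller.
For sufficiently large fixed $\Lambda$ and $m\le N$, the resulting optimal gain is $N^{\Theta(\log 2m)}$.

Three questions remain.
Our supervisor searches over nonconvex sets of inputs and explanations, and an efficient version will probably need more structure.
We have not determined how the optimal exponent depends on $\Lambda$.
We also do not know whether the optimal gain stays quasi-polynomial in $N$ when $m$ is unrestricted.

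\appendix

\section{Additional related work}\label{app:related}
\paragraph{Supervisory and minimax adaptive control.}
Discarding a controller when it violates a performance certificate goes back to Fu and Barmish~\cite{fu} and underlies unfalsified control~\cite{safonov}.
Buchstaller and French~\cite{buchstaller} assess models by the smallest disturbance that explains the data, and obtain gain bounds in a framework that includes nonlinear plants.
Our trials and explanations follow these ideas.
Minimax adaptive control studies the gain for a given finite set of linear models~\cite{rantzer,kjellqvist}.
The finite-time analysis in~\cite{source} builds on the single-model evaluation of~\cite{earlier}.
Both papers identify the plant under a separation margin, which is a guarantee that we do not provide.

\paragraph{Learning-based control.}
Chen and Hazan~\cite{chen} identify linear systems with probes that dominate the current state, as our experiments from rest do.
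Ho, Le, Doyle and Yue~\cite{ho} obtain mistake bounds for nonlinear plants by selecting consistent models.
Eliminating a fixed fraction of the hypotheses at a time is the halving method~\cite{littlestone}, used with queries in~\cite{hegedus}.
Proposition~\ref{prop:recovery} resembles an explore-or-exploit lemma~\cite{kearns}, although it involves no count of states or actions.

\paragraph{Coupling and free energy.}
Shifting a random input so that two trajectories merge is the idea of asymptotic coupling, as used by Hairer and Mattingly~\cite{hairer}.
The free energy below is the logarithmic transformation of stochastic control~\cite{fleming,todorov}.
We combine the two to transfer stabilizability from the individual models to their consensus.

\section{Mathematical preliminaries}
Logarithms are natural unless a base is shown.
The constants in $O(\cdot)$ are absolute throughout the appendices.
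We often use $\Lambda\ge2$, $\frac12\le\theta\le e^{-1/\Lambda}$ and $\sum_{k\ge0}\theta^k=\Lambda$.
In particular, convolution with $(\theta^k)_{k\ge0}$ multiplies $\ell_2$-norms by at most $\Lambda$.

\begin{lemma}\label{lem:explain}
Suppose that model $i$ explains the data up to time $t$ within budget $\omega$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The state at time $t$ in any such explanation has norm at most $\Lambda^4q_t$.
\item The states at time $t$ in any two such explanations differ by at most $\Lambda^5\omega$.
\item If $t\ge1$, then $q_t\le\Lambda^7(q_{t-1}+|u_{t-1}|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing an explanation with the zero trajectory in (A2) gives the bound $\Lambda q_t+2\Lambda^2\omega\le\Lambda^4q_t$.
Comparing two explanations gives $2\Lambda\omega+4\Lambda^2\omega\le\Lambda^5\omega$.
For (iii), apply (i) at time $t-1$ and then (A1) to get $|y_t|\le\Lambda^6q_{t-1}+\Lambda^2|u_{t-1}|+(\Lambda+1)\omega$.
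Now use $q_t\le q_{t-1}+|u_{t-1}|+|y_t|$ and $\omega\le q_{t-1}$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $\pi$ be the probability law on $\RR^m$ with density proportional to $e^{-|u|/\sigma}$.
Then
\[
\pi(|u|>a)\le2^me^{-a/(2\sigma)}\quad(a>0),\qquad
\pi(|u|\le a)\ge\Big(\frac a{e\sigma m}\Big)^m\quad(0<a\le\sigma).
\]
\end{lemma}

\begin{proof}
The variable $|u|/\sigma$ has density $s^{m-1}e^{-s}/(m-1)!$.
Hence $\EE e^{|u|/(2\sigma)}=2^m$, and the first bound is Markov's inequality.
The second probability is at least $e^{-1}(a/\sigma)^m/m!$.
\end{proof}

\section{Proof of Proposition~\ref{prop:recovery}}\label{app:recovery}
Dividing all signals by $D$ preserves Assumption~\ref{as:main}, so we take $D=1$.
Set
\[
h=\lceil36\Lambda\log\Lambda\rceil,\qquad G=\Lambda^{5h},\qquad T=\lceil C_1\Lambda\log(mG)\rceil,\qquad p=\theta^{1/4},\qquad R_t=\frac{16\Lambda}{\beta}\,p^t,
\]
where $C_1\ge1$ is an absolute constant chosen below.
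The remaining parameters are
\begin{gather*}
\kappa=G^2R_T,\qquad\tau=3TG^3\kappa,\qquad\sigma=6TG^3\Lambda^3R_0,\qquad\zeta=\kappa R_T/G,\\
\delta=\frac{\zeta}{4\Lambda},\qquad A=4\sigma\Big(m+\frac1\tau+\log\frac h\eps\Big),\qquad a_0=\frac\beta8\Lambda^{-T-4}.
\end{gather*}
Here $\tau$ is the temperature of the Gibbs law, and $R_t$ is the unit of distance at time $t$.

We choose $C_1$ so that
\begin{equation}\label{eq:entropy}
\tau mT\log(e\sigma m/a_0)\le\beta/8.
\end{equation}
To see that this is possible, note that $\Lambda$, $1/\beta$ and $R_0$ are at most $G$.
The ratio of the two sides of~\eqref{eq:entropy} is therefore at most $(mTG)^{c_1}e^{-T/(4\Lambda)}$ for an absolute $c_1$.
Since $T\le2C_1(mG)^2$, this is at most $(2C_1)^{c_1}(mG)^{3c_1-C_1/4}$, which is below one for large $C_1$.

It follows from~\eqref{eq:entropy} that
\begin{equation}\label{eq:small}
\zeta\le\kappa\le\beta/8,\qquad(T+1)\kappa^2\le\beta/8.
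\end{equation}
The bounds on $T$ and $A/\delta$ in the proposition follow from the definitions, because $h\le T$, $m\le e^T$ and $R_T\ge2^{-T}$.

\subsection{The consensus plant}
A \emph{node} of depth $t\in\{0,\dots,T\}$ is a tuple $\nu=(a,u_0,\dots,u_{t-1})$ with $a\in\{0,1\}$ and $u_s\in\RR^m$.
Let $x_i(\nu)$ and $y_i(\nu)$ be the state and output of model $i$ at time $t$ without disturbances.
Here the model starts from $0$ if $a=0$ and from $\hat x_i$ if $a=1$, and it receives the projections of the $u_s$ onto the ball of radius $A$.

Call $i$ \emph{good} at $\nu$ if more than half of the models $j\in\cS$ satisfy $|y_i-y_j|\le\delta$ at every prefix of $\nu$, including $\nu$ itself.
By hypothesis, at least $(1-2\eps)|\cS|$ models are good at each node.
A model that is good at a node is good at all its prefixes.
Two models that are good at $\nu$ have outputs there within $2\delta$, because their two majorities intersect.

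Define $Y(\nu)=y_j(\nu)$, where $j$ is the least index that is good at $\nu$.
This is a Borel function.
Write $Y_0,\dots,Y_t$ for its values at the prefixes of $\nu$.
For two nodes $\nu,\nu'$ of the same depth $t$, put
\[
\rho(\nu,\nu')=\zeta+\theta^t\mathbf 1\{a\ne a'\}+\sum_{s=0}^t\theta^{t-s}\big(|u_{s-1}-u'_{s-1}|+|Y_s-Y'_s|\big).
\]

If $i$ is good at both nodes, its two outputs at time $s$ differ by at most $|Y_s-Y_s'|+4\delta$.
Projection is $1$-Lipschitz and $\zeta=4\Lambda\delta$, so (A2) gives
\begin{equation}\label{eq:state}
|x_i(\nu)-x_i(\nu')|\le\Lambda\rho(\nu,\nu').
\end{equation}

Now append inputs $v$ and $v'$ to the two nodes.
Some model is good at both extended nodes.
Applying~\eqref{eq:state} and (A1) to it shows that the two new values of $Y$ differ by at most $\Lambda^3\rho(\nu,\nu')+\Lambda^2|v-v'|+4\delta$.
Thus
\begin{equation}\label{eq:onestep}
\rho\big((\nu,v),(\nu',v')\big)\le\Lambda^4\big(\rho(\nu,\nu')+|v-v'|\big).
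\end{equation}
Since $(2\Lambda^4)^h\le G$, any two input blocks $u,u'$ of the same length at most $h$ satisfy
\begin{equation}\label{eq:block}
\rho\big((\nu,u),(\nu',u')\big)\le G\max\Big\{\rho(\nu,\nu'),\ \max_k|u_k-u'_k|\Big\}.
\end{equation}

\subsection{The free energy forgets the initial state}
For a node of depth $T$, let
\[
\Phi(\nu)=\min\Big\{1,\ \sum_{t=1}^T\theta^{T-t}\big(|u_{t-1}|+|Y_t|\big)\Big\}.
\]
Then $|\Phi(\nu)-\Phi(\nu')|\le\rho(\nu,\nu')$.
For any node $\nu$, define
\[
Z(\nu)=\EE\,e^{-\Phi(\nu,u)/\tau},\qquad V(\nu)=-\tau\log Z(\nu)\in[0,1],
\]
where $u$ extends $\nu$ to depth $T$ by independent inputs with the law $\pi$ of Lemma~\ref{lem:laplace}.
We also write $\pi(\cdot)$ for the density of this law.

\begin{lemma}\label{lem:modulus}
If $\nu,\nu'$ have depth $t$ and $z=\rho(\nu,\nu')/R_t$, then
\[
|V(\nu')-V(\nu)|\le z^2+(T-t+1)\kappa^2.
\]
\end{lemma}

\begin{proof}
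We use backward induction on $t$.
Suppose first that $t>T-h$, and extend both nodes by the same inputs.
By~\eqref{eq:block} and $p^{-h}\le G$, the two values of $\Phi$ differ by at most
\[
GR_tz\le G^2R_Tz=\kappa z\le z^2+\kappa^2.
\]
The same bound then holds for $V$.

Now let $t\le T-h$.
We may assume $z\le1$, since $V\in[0,1]$.
By symmetry it suffices to bound $V(\nu')-V(\nu)$.
Put $r=\rho(\nu,\nu')\le R_t$ and $\bar z=\max\{z,\kappa\}$.
The Gibbs law of the next $h$ inputs after $\nu$ has density
\[
\mu(u)=\frac{Z(\nu,u)}{Z(\nu)}\prod_{k=0}^{h-1}\pi(u_k),\qquad u\in(\RR^m)^h.
\]

\paragraph{Step 1: The Gibbs density varies slowly.}
We claim that
\begin{equation}\label{eq:smooth}
\mu(u)\le e^2\mu(u')\qquad\text{whenever }|u_k-u_k'|\le\Lambda^2\theta^kr\text{ for all }k.
\end{equation}
Divide the segment from $u$ to $u'$ into $n=\lceil G^3/\kappa\rceil$ equal pieces.
By~\eqref{eq:block}, the extensions of $\nu$ by two consecutive division points have $\rho$ at most
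\[
G\max\{\zeta,\Lambda^2R_t/n\}\le\kappa R_{t+h}.
\]
By the induction hypothesis, their values of $V$ differ by at most $2T\kappa^2$.
Summing over the pieces gives $|V(\nu,u)-V(\nu,u')|\le2Tn\kappa^2\le\tau$.
So the factor $Z(\nu,\cdot)$ changes by a ratio of at most $e$.
The product of the densities $\pi$ changes by a ratio of at most $e^{\Lambda^3r/\sigma}\le e$.
This proves~\eqref{eq:smooth}.

\paragraph{Step 2: Each model supplies a volume-preserving correction.}
Let $I$ be the set of models that are good at both $\nu$ and $\nu'$.
Then $|I|\ge(1-4\eps)|\cS|\ge|\cS|/2$.

For $i\in I$ and $u\in(\RR^m)^h$, run model $i$ from $x_i(\nu)$ with input $u$, without projection or disturbances.
Feed its outputs to a newly started copy of $K_i$, and let $d_k$ be $u_k$ minus the output of $K_i$.
Next run the matched loop from $x_i(\nu')$ with this sequence $d$, and call the resulting input $u'=\Psi_i(u)$.
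By (A3) and~\eqref{eq:state}, the two runs satisfy
\begin{equation}\label{eq:merge}
|\Delta x_k|\le\Lambda^2\theta^kr\quad(k\le h),\qquad|u_k-u'_k|\le\Lambda^2\theta^kr\quad(k<h).
\end{equation}
The difference $u'_k-u_k$ is the difference between the two controller outputs.
It is a continuous function of $u_0,\dots,u_{k-1}$ alone.
By Fubini's theorem, $\Psi_i$ and each of its truncations are therefore bijections that preserve Lebesgue measure.

\paragraph{Step 3: Some model rarely dissents.}
Define
\[
B_i=\{u:\ i\text{ is not good at }(\nu,u)\},\qquad B_i'=\{u:\ i\text{ is not good at }(\nu',u)\}.
\]
Every $u$ lies in at most $2\eps|\cS|$ of the sets $B_i$, and likewise for the sets $B_i'$.
Volume preservation, \eqref{eq:smooth} and~\eqref{eq:merge} give $\mu(\Psi_i^{-1}B_i')\le e^2\mu(B_i')$.
Averaging over $I$, we find an index $i\in I$ with
\[
\mu(B_i)+\mu(\Psi_i^{-1}B_i')\le4\eps(1+e^2)\le34\eps.
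\]
Fix this $i$.
Since $Z(\nu,u)/Z(\nu)\le e^{1/\tau}$, Lemma~\ref{lem:laplace} and the choice of $A$ also give $\mu(\max_k|u_k|>A/2)\le\eps$.

Let $\nu_k$ and $\nu_k'$ be the extensions of $\nu$ and $\nu'$ by the first $k$ entries of $u$ and of $u'=\Psi_i(u)$.
Say that a \emph{failure} occurs at step $k\in\{1,\dots,h\}$ if $|u_{k-1}|>A/2$, or if $i$ is not good at one of $\nu_k,\nu_k'$.
Let $\ell$ be the first such step, with $\ell=h$ if there is none.
The event $\{\ell=k\}$ depends only on $u_0,\dots,u_{k-1}$.
The $\mu$-probability of a failure is at most $35\eps$.

\paragraph{Step 4: The distance contracts in mean square.}
Suppose there is no failure up to and including step $k\ge0$.
As $\Lambda^2r\le A/2$, none of the first $k$ inputs of either run is changed by projection.
The outputs of model $i$ are also within $2\delta$ of $Y$ along both runs.
Hence, by~\eqref{eq:merge}, step $j\le k$ has $|\Delta u_{j-1}|+|\Delta Y_{t+j}|\le2\Lambda^3\theta^jr+4\delta$.
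It follows that
\begin{equation}\label{eq:contract}
\rho(\nu_k,\nu'_k)\le(1+2k\Lambda^3)\theta^kr+2\zeta\le\Lambda^7p^{2k}r+2\zeta,
\end{equation}
where we used $k\theta^{k/2}\le\Lambda$.

Put $z_\ell=\rho(\nu_\ell,\nu'_\ell)/R_{t+\ell}$, and note that $p^h\le\Lambda^{-9}$ and $\zeta/R_T\le\kappa/8$.
If there is no failure, then~\eqref{eq:contract} with $k=h$ gives $z_\ell\le z/4+\kappa/4\le\bar z/2$.
If there is a failure, apply~\eqref{eq:contract} with $k=\ell-1$, followed by~\eqref{eq:onestep} and~\eqref{eq:merge}.
This gives
\[
z_\ell\le2\Lambda^{11}p^{\ell-2}z+\Lambda^4\kappa/4\le\Lambda^{13}\bar z.
\]
Consequently,
\begin{equation}\label{eq:meansquare}
\EE_\mu z_\ell^2\le\big(\tfrac14+35\eps\Lambda^{26}\big)\bar z^2\le\bar z^2/2.
\end{equation}

\paragraph{Step 5: Comparing the free energies.}
Under independent inputs with law $\pi$, the values of $Z$ along a path form a martingale.
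Every truncation of $\Psi_i$ is invertible, so $\ell$ is also a stopping time for the inputs $u'$.
Apply optional stopping from $\nu'$, and change variables from $u'$ to $u$ on each event $\{\ell=k\}$:
\[
Z(\nu')=\sum_{k=1}^h\int_{\{\ell=k\}}Z(\nu_k')\prod_{j<k}\pi(u_j')\,du_0\cdots du_{k-1}.
\]
Under $\mu$, the first $k$ inputs have density $Z(\nu_k)\prod_{j<k}\pi(u_j)/Z(\nu)$.
Therefore
\[
\frac{Z(\nu')}{Z(\nu)}=\EE_\mu\Bigg[\frac{Z(\nu'_\ell)}{Z(\nu_\ell)}\prod_{j<\ell}\frac{\pi(u_j')}{\pi(u_j)}\Bigg].
\]
Since $\ell\ge1$, the induction hypothesis applies to $\nu_\ell$ and $\nu_\ell'$.
Jensen's inequality, \eqref{eq:merge} and~\eqref{eq:meansquare} now yield
\begin{align*}
V(\nu')-V(\nu)&\le\EE_\mu\big[V(\nu'_\ell)-V(\nu_\ell)\big]+\frac\tau\sigma\Lambda^3r\\
&\le\frac{\bar z^2}2+(T-t)\kappa^2+\frac{\kappa z}2\ \le\ z^2+(T-t+1)\kappa^2.\qedhere
\end{align*}
\end{proof}

\subsection{Finding the recovery input}
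Let $o_0$ and $o_1$ be the nodes of depth zero with $a=0$ and $a=1$.
Starting from $o_0$, suppose that all inputs have norm at most $a_0$.
By (A1), all outputs of all models then have norm at most $2\Lambda^{T+1}a_0$.
Hence $\Phi\le\Lambda^{T+4}a_0=\beta/8$ on this event.
Lemma~\ref{lem:laplace} and~\eqref{eq:entropy} give
\[
V(o_0)\le\beta/8+\tau mT\log(e\sigma m/a_0)\le\beta/4.
\]

Next, $\rho(o_0,o_1)\le\zeta+1+\Lambda\le2\Lambda=\beta R_0/8$.
Lemma~\ref{lem:modulus} and~\eqref{eq:small} imply $V(o_1)\le\beta/2$.
So some input sequence $u$ has $\Phi(o_1,u)\le\beta/2<1$.
Project each of its entries onto the ball of radius $A$, which does not increase their norms.
For this projected input and each model that is good at $(o_1,u)$, the left side of~\eqref{eq:recovered} is at most $\beta/2+2\Lambda\delta\le\beta$.
There are at least $(1-2\eps)|\cS|$ such models. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
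Every member of $\cS$ explains the data received so far.
Thus Lemma~\ref{lem:explain} applies whenever $\cS$ is nonempty, whether or not the budget is correct.

\subsection*{Part 1: Analysis of one phase}
\paragraph{Step 1: Recovery is well defined, and every trial starts with $q_t\le b$.}
If the experiment from rest is run, it ends the phase.
Otherwise the first trial starts with $q_t=S\le\delta D/2\le b/8$.

Suppose that a trial starts at $t_0$ with $q_{t_0}\le b$, stops at time $t$, and leaves $\cS$ nonempty.
If $t>t_0$, the stopping rule gives $q_{t-1}\le(1+2\Lambda^{10})b$ and $|u_{t-1}|\le\Lambda^9b$.
Lemma~\ref{lem:explain} then yields
\[
q_t\le\Lambda^{19}b,\qquad|\hat x_i|\le\Lambda^{23}b=D\quad(i\in\cS).
\]
These bounds also hold if $t=t_0$.

If the phase has not ended, then $|\cS|>(1-\eps)n$.
No input split the original set of $n$ models from rest.
By time-invariance, the predictions from rest have not changed.
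So for every $u\in\cU_D$, all but at most $\eps n\le2\eps|\cS|$ of the current models agree on $u$ from rest.

If some input splits $\cS$ from the states $\hat x_i$, running it ends the phase.
Otherwise both hypotheses of Proposition~\ref{prop:recovery} hold.
If the phase continues after the resulting experiment, then fewer than a fraction $\eps$ of the models were deleted during it.
Some model satisfying~\eqref{eq:recovered} has therefore survived.
Its predictions were within $\delta D/2$ of the measured outputs, so
\[
q_{t+T}\le\omega+\theta^T\Lambda^{19}b+\beta D+\Lambda\delta D/2\le b.
\]
Indeed, each of the four terms is at most $b/4$, because $\omega\le S$, $\theta^T\le\Lambda^{-36}$ and $\delta\le\beta=\Lambda^{-25}$.
The claim follows by induction over the trials.

\paragraph{Step 2: The true model is not deleted while $E_t\le\omega$.}
The actual trajectory is an explanation, so only experiments and trials need to be checked.

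At the start of an experiment, the actual state is within $\Lambda^5S$ of $\hat x_{i_\star}$.
This follows from Lemma~\ref{lem:explain}(i) for the experiment from rest, and from Lemma~\ref{lem:explain}(ii) for the others.
By (A1), the prediction errors of the true model are at most
\[
\Lambda^{T+1}(\Lambda^5S+\omega)+\omega\le\Lambda^{T+7}S=\delta D/2.
\]

In a trial of $K_{i_\star}$, the initial state has norm at most $\Lambda^4b$.
Apply (A3) with $d=0$ and the zero trajectory as the second trajectory.
Over the trial, the sequence $|x_s|+|v_s|$ has $\ell_2$-norm at most $\Lambda^6b+2\Lambda^2\omega\le\Lambda^7b$.
The sequence $|y_s|+|v_s|$ then has $\ell_2$-norm at most $\Lambda^8b+\omega\le\Lambda^9b$, so the trial does not fail.

\paragraph{Step 3: The cost of a phase.}
Let $M=2\Lambda^{9T+7}A/\delta=\Lambda^{O(T)}$, so that $MS=\Lambda^{8T}AD$.
Every experiment starts with $q_t\le D$ and uses inputs of norm at most $AD$.
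By Lemma~\ref{lem:explain}(iii) and the bounds in Step 1, we have $q_t\le MS$ at every time of the phase, including its end, as long as $\cS$ is nonempty.
A phase contains at most $N$ trials and $N$ experiments.
Summing over the times at which it applies an input gives
\begin{equation}\label{eq:phasecost}
\sum(|u_t|+|y_t|)^2\le N(\Lambda^9b)^2+4NT(MS)^2\le5NT(MS)^2.
\end{equation}

\subsection*{Part 2: The gain bound}
An epoch has at most $P=1+\lfloor\eps^{-1}\log N\rfloor$ phases, because $(1-\eps)^PN<1$.
It starts with $O_t\le\omega$, so its first phase has $S\le3\Lambda\omega$.
Each later phase has a value of $S$ at most $M$ times the previous one.
By~\eqref{eq:phasecost}, the sum of $(|u_t|+|y_t|)^2$ over the times at which the epoch applies an input is at most $(\Gamma_0\omega)^2$, where
\[
\Gamma_0=3\Lambda M^P\sqrt{5NTP}.
\]

Suppose that $u_{t-1}$ was applied in an epoch with budget $\omega$.
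All signals counted in $O_t$ other than $y_t$ have total norm at most $2\Gamma_0\omega$.
To bound $y_t$, apply Lemma~\ref{lem:explain}(iii) to the true model with budget $E_t$.
This gives $|y_t|\le\Lambda^7(E_t+(4\Lambda+2)\Gamma_0\omega)$, and hence
\begin{equation}\label{eq:epoch}
O_t\le\Lambda^{11}(\Gamma_0\omega+E_t).
\end{equation}
The same inequality holds trivially at the time when the epoch starts.

By Step 2, an epoch can end at time $t$ only if $\omega<E_t$.
Budgets at least double, so only finitely many epochs end at any one time.
By~\eqref{eq:epoch}, the next budget is at most $\Lambda^{12}\Gamma_0E_t$.
The first budget is the norm of the first nonzero output.
It is at most $\Lambda^7E_t$, by (A1) if $t=0$ and by Lemma~\ref{lem:explain}(iii) otherwise.
Since $E_t$ is nondecreasing, we always have $\omega\le\Lambda^{12}\Gamma_0E_t$.
Substituting in~\eqref{eq:epoch} gives $O_t\le\Lambda^{24}\Gamma_0^2E_t$ for all $t$.

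Finally, comparing the actual trajectory with zero in (A2) gives
\[
\Big(\sum_{s=0}^t|x_s|^2\Big)^{1/2}\le3\Lambda^2(O_t+E_t).
\]
The gain is therefore at most $\Lambda^{O(1)}\Gamma_0^2$.
Its logarithm is $O(PT\log\Lambda)=O(\Lambda^{39}\log(2m)\log N)$, as claimed.

If $\sup_tE_t<\infty$, only finitely many epochs end.
The last epoch has finitely many trials and experiments, and experiments have finite length.
One of its trials must therefore last forever. \qed

\section{Proofs of the lower bounds}\label{app:lower}
Notation introduced in this appendix is local to it.
All models have $g_i(x)=x$, so (A2) holds.
Each lower bound is attained with $|x_0|=1$ and $w=\eta=0$.
A family with fewer than $N$ members is padded with duplicates.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: Bounded $m$.}
For $m<2^{80}$ it suffices to prove a lower bound of $\sqrt N$ using one input.
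Let $n=\lfloor\log_2N\rfloor$.
For signs $b_0,\dots,b_{n-1}$, let $K$ interpolate linearly between $K(0)=0$ and the values $K(2^\ell)=b_\ell2^\ell$, and let it be constant outside $[0,2^{n-1}]$.
Then $K$ is $3$-Lipschitz.
Take $f(x,u)=8|u-K(x)|$ with the controller $K(y_t)$.
The two trajectories in (A3) satisfy $|\Delta x_{t+1}|\le24|\eta_t|+|w_t|$, so Assumption~\ref{as:main} holds with an absolute constant.

Start from $x_0=1$.
While $x_t\le2^{n-1}$, give the at most two signs on which $K(x_t)$ depends a common value opposite to the sign of $u_t$.
Then $x_{t+1}\ge8x_t$, so the signs needed at the next step are still unassigned.
The state reaches at least $\max\{8,N/4\}\ge\sqrt N$.

\paragraph{Step 2: The models for $2^{80}\le m\le N$.}
Put
\[
H=\Big\lfloor\frac{\log_2m}{40}\Big\rfloor\ge2,\qquad M=2^H\ge H+2,\qquad n=\Big\lfloor\frac{\log_2N}{42}\Big\rfloor\ge1.
\]
A model is specified by bits $b_1,\dots,b_n\in\{0,1\}$ and input coordinates $k_\ell\in\{1,\dots,M^{20}\}$ for the \emph{levels} $0\le\ell<nH$.
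We require $k_\ell$ to be constant on consecutive blocks of $H^2$ levels.
The number of models is
\[
2^nM^{20\lceil n/H\rceil}\le2^{21n+20H}\le N.
\]

Let $e_k$ be the coordinate vectors of $\RR^m$, and let $\sat(s)=\min\{1,\max\{0,s\}\}$.
Let $K:\RR\to\RR^m$ interpolate linearly between $K(0)=0$ and the values $K(2^\ell)=2^\ell e_{k_\ell}$, and let it be constant outside $[0,2^{nH-1}]$.
It is $3$-Lipschitz.
Define the $8$-Lipschitz function
\[
F(d)=\max_{0\le\ell<nH}2^{\ell+1}\sat\Big(\frac{4|\langle d,e_{k_\ell}\rangle|}{2^\ell}-\frac52\Big).
\]
Its $\ell$th term is zero if $|\langle d,e_{k_\ell}\rangle|\le\frac582^\ell$, and equals $2^{\ell+1}$ if $|\langle d,e_{k_\ell}\rangle|\ge\frac782^\ell$.

The state is $x=(c,r_1,\dots,r_H)$.
With the convention $r_0=|u|$, define for $1\le j\le n$
\[
A_j=16M^{j+3},\qquad\mu_j=\max_{0\le k\le H}\Big(\frac{8^kr_k}{A_j}+k\Big)-H-1,\qquad J_j=M^j\sat(2\mu_j-b_j).
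\]
The map $f(x,u)=(c^+,r^+)$ is
\[
c^+=\max\Big\{F(u-K(c)),\ \max_jJ_j\Big\},\qquad r_k^+=r_{k-1}/8\quad(1\le k\le H).
\]
The controller applies $K$ to the first coordinate of the current output.

We have $f(0,0)=0$.
Each $J_j$ is $\frac18$-Lipschitz in $(r_0,\dots,r_H)$ for the maximum norm, so (A1) holds with an absolute constant.
For the two trajectories in (A3), we have $|\Delta u|\le3(|\Delta c|+|\eta|)$, and the two arguments of $F$ differ by at most $3|\eta|$.
Thus
\[
|\Delta c^+|\le\tfrac38(|\Delta x|+|\eta|)+24|\eta|,\qquad|\Delta r^+|\le\tfrac38(|\Delta x|+|\eta|).
\]
It follows that $|\Delta x_{t+1}|\le\frac34|\Delta x_t|+25|\eta_t|+|w_t|$, so (A3) also holds with an absolute constant.

\paragraph{Step 3: A reference trajectory.}
Fix a supervisor, and present it with the following states, which do not depend on any model.
Start from $c_0=1$ and $r=0$.
Update $r$ as above, so that $8^kr_{k,t}=|u_{t-k}|$, and set
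\begin{equation}\label{eq:ideal}
c_{t+1}=\max\big(\{2c_t\}\cup\{M^j:\ \mu_{j,t}\ge\tfrac12\}\big).
\end{equation}
The $c_t$ are strictly increasing powers of two.
Let $t_\star$ be the first time with $c_{t_\star}\ge M^n$.
We will find a model that reproduces these states up to time $t_\star-1$.

\paragraph{Step 4: Choosing the bits.}
Set $b_j=1$ if there is a time $t$ with $c_{t+1}<M^j$ and $\mu_{j,t}>0$.
Otherwise set $b_j=0$.
We claim that
\begin{equation}\label{eq:bits}
J_{j,t}=0\ \text{ if }c_{t+1}<M^j,\qquad J_{j,t}=M^j\ \text{ if }c_{t+1}=M^j>2c_t.
\end{equation}
For $b_j=0$, both statements follow from the definitions.
For $b_j=1$, the first holds because $c_{t+1}<M^j$ implies $\mu_{j,t}<\frac12$.

It remains to prove the second statement for $b_j=1$.
Take $t$ with $c_{t+1}<M^j$ and $\mu_{j,t}>0$, and let $k$ attain the maximum in $\mu_{j,t}$.
Then $|u_{t-k}|>A_j$.
If $j\ge2$, this gives $\mu_{j-1,t-k}\ge M-H-1\ge1$, and so $c_{t-k+1}\ge M^{j-1}$.
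The last inequality is trivial for $j=1$.
Hence $M^j>c_{t+1}\ge2^kM^{j-1}$, which forces $k<H$.

The input $u_{t-k}$ therefore still appears in the maximum at the next step, and $\mu_{j,t+1}\ge\mu_{j,t}+1>1$.
So $t+1$ is the unique time $s$ with $c_s<M^j\le c_{s+1}$, and $J_{j,t+1}=M^j$.
This proves~\eqref{eq:bits}.

\paragraph{Step 5: Choosing the coordinates.}
Let $t<t_\star-1$, and let $j\le n$ be the least index with $M^j>c_{t+1}$.
Since $\mu_{j,t}<\frac12$, we have
\[
|u_t|\le(H+2)A_j\le16M^5c_{t+1}.
\]
We want coordinates such that
\begin{equation}\label{eq:coords}
|\langle u_t,e_{k_\ell}\rangle|\le2^\ell/8\qquad\text{whenever }t<t_\star-1\text{ and }c_{t+1}\le2^{\ell+1}.
\end{equation}
For given $t$ and $\ell$, at most $64|u_t|^2/4^\ell\le2^{14}M^{10}c_{t+1}^2/4^\ell$ coordinates violate this bound.
Sum over the distinct powers of two $c_{t+1}\le2^{\ell+1}$, and then over the levels in a block.
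The number of coordinates excluded for that block is at most
\[
\tfrac43\,2^{16}H^2M^{10}<M^{20}.
\]
Every block thus has a coordinate satisfying~\eqref{eq:coords}.

\paragraph{Step 6: The chosen model follows the reference trajectory.}
Let $t<t_\star-1$ and consider the terms of $F(u_t-K(c_t))$.
If $2^{\ell+1}>c_{t+1}$, then $c_t\le2^{\ell-1}$, and~\eqref{eq:coords} makes the $\ell$th term zero.
All other terms are at most $c_{t+1}$.
By~\eqref{eq:bits}, every $J_{j,t}$ is also at most $c_{t+1}$.

If $c_{t+1}=2c_t$, then~\eqref{eq:coords} shows that the term with $2^\ell=c_t$ equals $c_{t+1}$.
Otherwise some $J_{j,t}$ equals $c_{t+1}$, by~\eqref{eq:bits}.
The chosen model therefore reproduces~\eqref{eq:ideal} up to time $t_\star-1$, and the supervisor applies the same inputs $u_0,\dots,u_{t_\star-1}$ to it.

Either $c_{t_\star-1}=M^n/2$, or $\mu_{n,t_\star-1}\ge\frac12$ and one of these inputs has norm greater than $A_n\ge M^n$.
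In both cases the gain is at least $M^n/2\ge2^{Hn/2}$.
Since $H\ge(\log_2m)/80$ and $n\ge(\log_2N)/84$, this is $N^{\Omega(\log 2m)}$. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}
By a volume comparison, a maximal subset of the unit ball of $\RR^m$ with pairwise distances at least $\frac12$ has at least $2^m\ge N$ points.
Choose $v_1,\dots,v_N$ from such a set, and use the controllers $K_i(y_0,\dots,y_t)=y_tv_i$.

For (a), take the models~\eqref{eq:needle}.
Their matched loops satisfy $|x_{t+1}|\le8|d_t|+8|\eta_t|+|w_t|$.
For (b), take
\[
x_{t+1}=\min\{2^{t+1},\ 8|u_t-x_tv_i|\}+w_t.
\]
Their matched loops are $x_{t+1}=\min\{2^{t+1},8|d_t+\eta_tv_i|\}+w_t$, which satisfy (A3) from every starting time.
Both families satisfy (A1) and (A2) with an absolute constant.

Present a supervisor with the outputs $y_t=2^t$.
In either family, model $i$ moves from $2^t$ to $2^{t+1}$ unless $|u_t-2^tv_i|<2^t/4$.
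At each time this inequality holds for at most one $i$.
Some model is therefore consistent with the first $N-1$ transitions.
If it is the plant, then $x_{N-1}=2^{N-1}$ while $E_{N-1}=1$. \qed

\end{document}
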